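\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title{\textbf{Relaxation Parameters Beyond Two in Banach Spaces: Hyperbolic Unit Balls and a Renorming of UMD Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Hilbert space, the fixed points of a product of two relaxed cutters can coincide with their common fixed points even if one relaxation parameter exceeds two. We ask which norms guarantee this for at least one such pair of parameters. We prove that they are exactly the norms whose open unit ball is Gromov hyperbolic in its Hilbert metric. Uniform convexity and uniform smoothness do not suffice. Our main result is that every UMD space carries such a norm. The new norm can be chosen arbitrarily close to the given one and invariant under all of its surjective linear isometries. It is obtained from a convex--concave Burkholder function. For these norms we also establish the regularity of the product and the convergence of the associated iterative method.
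\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space and let $T,U\colon X\to X$. We consider the \emph{common fixed point problem}
\begin{equation}\label{int:CFPP}
  \text{find } x\in F:=\Fix T\cap\Fix U,
\end{equation}
where $F\neq\emptyset$. The operators $T$ and $U$ are $\lambda$- and $\mu$-relaxed cutters, that is,
\begin{equation}\label{int:TU}
  T=I+\tfrac{\lambda}{2}(N_1-I),\qquad U=I+\tfrac{\mu}{2}(N_2-I),
\end{equation}
where $N_1,N_2$ are quasi-nonexpansive and $\lambda,\mu>0$. A standard way to solve \eqref{int:CFPP} is to iterate a relaxation of the product $UT$. This can work for every starting point only if
\begin{equation}\label{int:fix}
  \Fix UT=\Fix T\cap\Fix U.
\end{equation}
We call the pair $(\lambda,\mu)$ \emph{admissible} in $X$ if \eqref{int:fix} holds for all $T$ and $U$ as above.

For $\lambda,\mu\in(0,2)$ no inner product is needed: such pairs are admissible in every strictly convex space, and products of averaged operators in uniformly convex spaces were already studied by Bruck and Reich \cite{BR77}. Parameters beyond two are more recent. In a Hilbert space, every pair with $\lambda\mu<4$ is admissible by a theorem of Cegielski \cite{Ceg23}; see \cite{BDP22,GM21} for conically averaged operators. Cegielski, Reich and Zalas \cite{CRZ25} proved that, in the same range, the product inherits the (weak/linear) regularity of its factors. These papers, as well as the later works \cite{LSW26,NAG25}, rely on Hilbert space identities. This leads to our first question:

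\begin{center}
\emph{(Q1) Which Banach spaces have an admissible pair with $\max\{\lambda,\mu\}>2$?}
\end{center}

The answer involves the Hilbert metric of the unit ball. In finite dimensions, Karlsson and Noskov \cite{KN02} gave conditions for this metric to be Gromov hyperbolic, and Benoist \cite{Ben03} characterized hyperbolicity by the quasisymmetric convexity of the boundary. The answer can also be expressed as the approximate symmetry of the Bregman distance of the norm. For convex functions on $\mathbb R^n$, this is a form of the engulfing property from the theory of the Monge--Amp\`ere equation \cite{FM04}, and it is measured by the symmetry coefficient of \cite{BBT17}. Kindermann \cite{Kin19} established it for $L^p$, $1<p<\infty$.

The property in (Q1) is fragile. It can be destroyed by an arbitrarily small change of the norm, even in the Euclidean plane. Our main question is whether it can also be created in this way:

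\begin{center}
\emph{(Q2) Can relaxation beyond two be made possible by an arbitrarily small change of the norm?}
\end{center}

We will see that $X$ has to be superreflexive. The renorming theorems of Enflo \cite{Enf72} and Pisier \cite{Pis75}, however, do not settle (Q2). Moduli of power type bound the Bregman distance between two powers of the norm, and these powers have to differ unless $X$ is isomorphic to a Hilbert space. Such bounds do not control the asymmetry of the Bregman distance.

The contribution of this paper is as follows. In Theorem \ref{thm:hyp} we answer (Q1) completely: the spaces in question are those with a Gromov hyperbolic unit ball. In Theorem \ref{thm:renorm}, our main result, we answer (Q2) positively for every space with unconditional martingale differences (UMD). The estimate depends only on the UMD constant and on the size of the perturbation, and its order in the latter is optimal. As far as we know, it was not previously known that a general UMD space has any equivalent norm with a hyperbolic unit ball, or with an approximately symmetric Bregman distance. We do not treat (Q2) for superreflexive spaces without the UMD property.

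Section \ref{sec:prelim} collects definitions and basic estimates. Section \ref{sec:main} contains the two theorems and their consequence for regularity. In Section \ref{sec:app} we apply them to an iterative method for \eqref{int:CFPP}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $X$ is a real Banach space with $\dim X\geq2$, and $\langle\cdot,\cdot\rangle$ is the pairing of $X^*$ with $X$. We write $B(z,r)$ for a closed ball and $d(x,A)$ for the distance from $x$ to a set $A$. A \emph{norming functional} of a unit vector $x$ is any $x^*\in X^*$ with $\|x^*\|=\langle x^*,x\rangle=1$. We denote by $J$ an arbitrary selection of the duality mapping. Thus $\|Jx\|=\|x\|$, $\langle Jx,x\rangle=\|x\|^2$, and $Jx$ is a subgradient of $\frac12\|\cdot\|^2$ at $x$.

\subsection{Relaxed Cutters}

\begin{definition}\rm
An operator $N\colon X\to X$ with $\Fix N\neq\emptyset$ is \emph{quasi-nonexpansive} if $\|Nx-z\|\leq\|x-z\|$ for all $x\in X$ and $z\in\Fix N$. For such an $N$ and $\lambda>0$, we call $I+\frac\lambda2(N-I)$ a \emph{$\lambda$-relaxed cutter}.
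\end{definition}

In a Hilbert space this agrees with the usual notion; see \cite[Proposition 2.3]{CRZ25}. The fixed point set of a relaxed cutter equals $\Fix N$ and is closed. Every linear operator of norm at most one is quasi-nonexpansive.

\subsection{Regular Sets and Operators}

We use the terminology of \cite{CRZ25}.

\begin{definition}\rm
Let $S\subseteq X$. An operator $T\colon X\to X$ is
\begin{enumerate}
\item[(a)] \emph{weakly regular} over $S$ if $x^k\in S$, $x^k\rightharpoonup y$ and $\|Tx^k-x^k\|\to0$ imply $y\in\Fix T$;
\item[(b)] \emph{regular} over $S$ if $x^k\in S$ and $\|Tx^k-x^k\|\to0$ imply $d(x^k,\Fix T)\to0$;
\item[(c)] \emph{$\delta$-linearly regular} over $S$ if $\|Tx-x\|\geq\delta\, d(x,\Fix T)$ on $S$.
\end{enumerate}
A pair of sets $\{A,B\}$ is \emph{regular} over $S$ if $x^k\in S$, $d(x^k,A)\to0$ and $d(x^k,B)\to0$ imply $d(x^k,A\cap B)\to0$. It is \emph{$\kappa$-linearly regular} over $S$ if $d(x,A\cap B)\leq\kappa\max\{d(x,A),d(x,B)\}$ on $S$.
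\end{definition}

\subsection{The Bregman Distance}

The Bregman distance of $\frac12\|\cdot\|^2$ is
\begin{align}
  D(y,x)&:=\tfrac12\|y\|^2-\langle Jx,y\rangle+\tfrac12\|x\|^2\nonumber\\
  &\phantom{:}=\tfrac12(\|y\|-\|x\|)^2+\big(\|x\|\|y\|-\langle Jx,y\rangle\big).\label{eq:D}
\end{align}
Both summands in \eqref{eq:D} are nonnegative. Direct calculation gives $D(x,y)+D(y,x)=\langle Jy-Jx,y-x\rangle$ and, for $m=(1-t)x+tu$ and any $y\in X$,
\begin{equation}\label{eq:jensen}
  (1-t)D(x,y)+tD(u,y)-D(m,y)=\tfrac12\big((1-t)\|x\|^2+t\|u\|^2-\|m\|^2\big).
\end{equation}

\begin{definition}\rm
We denote by $K(X)$ the least $K\geq1$ such that
\begin{equation}\label{eq:K}
  1-\langle w^*,x\rangle\leq K\big(1-\langle x^*,w\rangle\big)
\end{equation}
for all unit vectors $x,w$ and all their norming functionals $x^*,w^*$. We put $K(X):=\infty$ if there is no such $K$.
\end{definition}

In a Hilbert space, $K(X)=1$. Estimates like those in the next lemma are known for functions with the engulfing property; compare \cite{FM04}. We include the short proof.

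\begin{lemma}\label{lem:D}
Assume that $K(X)\leq K<\infty$ and let $x,y,u,h\in X$. Then:
\begin{enumerate}
\item[$\mathrm{(i)}$] $D(x,y)\leq KD(y,x)$;
\item[$\mathrm{(ii)}$] $D(x+th,x)\leq\max\{t^{1+K},t^{1+1/K}\}\,D(x+h,x)$ for all $t>0$;
\item[$\mathrm{(iii)}$] $D(u,x)\leq2K\big(D(u,y)+D(x,y)\big)$;
\item[$\mathrm{(iv)}$] if $\rho>0$, $\|x\|\leq\rho$ and $\|h\|\leq4\rho$, then $D(x+h,x)\geq2\rho^2\big(\frac{\|h\|}{4\rho}\big)^{1+K}$.
\end{enumerate}
In particular, $X$ is uniformly convex.
\end{lemma}

\begin{proof}
(i) The first summand in \eqref{eq:D} is symmetric. The second one vanishes if $x=0$ or $y=0$. Otherwise we apply \eqref{eq:K} to $x/\|x\|$ and $y/\|y\|$.

(ii) The function $\varphi(t):=D(x+th,x)$ is convex, hence locally Lipschitz. For almost every $t>0$,
\[
  t\varphi'(t)=\langle J(x+th)-Jx,th\rangle=\varphi(t)+D(x,x+th).
\]
By (i), this lies between $(1+1/K)\varphi(t)$ and $(1+K)\varphi(t)$. Hence $\varphi(t)/t^{1+1/K}$ is nondecreasing and $\varphi(t)/t^{1+K}$ is nonincreasing.

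(iii) Let $m:=(x+u)/2$. The right-hand side of \eqref{eq:jensen} does not depend on $y$. Comparing the base points $y$ and $x$ and using (ii), we get
\[
  D(u,y)+D(x,y)\geq D(u,x)-2D(m,x)\geq(1-2^{-1/K})D(u,x).
\]
It remains to note that $1-2^{-s}\geq s/2$ for $s\in[0,1]$.

(iv) Let $h\neq0$ and $t:=4\rho/\|h\|\geq1$. Then $\|x+th\|-\|x\|\geq2\rho$, so $D(x+th,x)\geq2\rho^2$ by \eqref{eq:D}. Now apply (ii).

Uniform convexity follows from (iv) and \eqref{eq:jensen} with $t=\frac12$ and $y=m$.
\end{proof}

\begin{example}[A Flat Point]\label{ex:flat}\rm
Equip $\mathbb R^2$ with a norm whose unit circle is $C^\infty$, is strictly convex and has contact of infinite order with its tangent at some point $x$. Such a norm is uniformly convex and uniformly smooth, and it can be arbitrarily close to the Euclidean one. As a unit vector $w$ tends to $x$, the quantity $D(w,x)=1-\langle Jx,w\rangle$ decays faster than every power of $\|w-x\|$. Hence $K(X)=\infty$ by Lemma \ref{lem:D}(iv).
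\end{example}

\subsection{The Hilbert Metric}

Let $\Omega$ be the open unit ball of $X$. For distinct $x,y\in\Omega$, let $w$ be the point where the ray from $x$ through $y$ meets the unit sphere. Put $Q(x,y):=\|x-w\|/\|y-w\|\geq1$ and $Q(x,x):=1$. The \emph{Hilbert metric} is
\[
  d_H(x,y):=\tfrac12\log\big(Q(x,y)Q(y,x)\big).
\]
Line segments are geodesics of this metric. We will use the formula
\begin{equation}\label{eq:Q}
  Q(x,y)=\max_{\|\phi\|\leq1}\frac{1-\langle\phi,x\rangle}{1-\langle\phi,y\rangle}
  =\frac{1-\langle Jw,x\rangle}{1-\langle Jw,y\rangle}.
\end{equation}
To see it, write $y=tx+(1-t)w$ with $t=1/Q(x,y)$. Then $1-\langle\phi,y\rangle\geq t(1-\langle\phi,x\rangle)$, with equality for $\phi=Jw$.

Put $(x|y):=\frac12\big(d_H(x,0)+d_H(y,0)-d_H(x,y)\big)$. The space $(\Omega,d_H)$ is \emph{Gromov hyperbolic} if there is $c\geq0$ such that
\begin{equation}\label{eq:gromov}
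  (x|u)\geq\min\{(x|y),(y|u)\}-c\qquad\text{for all }x,y,u\in\Omega.
\end{equation}
Equivalently, there is $c'\geq0$ such that every geodesic triangle contains three points, one on each side, with mutual distances at most $c'$; see \cite[Chapter III.H.1]{BH99}.

\subsection{UMD Spaces}

For an $X$-valued random variable $Y$, put $\|Y\|_2:=(\mathbb E\|Y\|^2)^{1/2}$.

\begin{definition}\rm
The space $X$ is a \emph{UMD space} with constant $\beta\geq1$ if
\begin{equation}\label{eq:UMD}
  \Big\|\sum\nolimits_k\theta_kd_k\Big\|_2\leq\beta\Big\|\sum\nolimits_kd_k\Big\|_2
\end{equation}
for every finite sequence $(d_k)$ of square integrable $X$-valued martingale differences and every predictable sequence $(\theta_k)$ with values in $[-1,1]$.
\end{definition}

The usual definition with deterministic signs $\theta_k=\pm1$ gives the same constant; see \cite[Section 4.2]{HNVW16}. Finite-dimensional spaces are UMD spaces, and so are the Lebesgue, Sobolev and Schatten spaces with exponent $p\in(1,\infty)$. The class is closed under passing to subspaces, quotients, duals and equivalent norms.

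\section{Main Results}\label{sec:main}

In a space with $K(X)\leq K<\infty$, we replace the inequality $\lambda\mu<4$ by
\begin{equation}\label{eq:range}
  \min\{\lambda,\mu\}\left(\frac{\max\{\lambda,\mu\}}{2}\right)^{K}<2.
\end{equation}
The two conditions coincide for $K=1$. Note that \eqref{eq:range} allows either parameter to be arbitrarily large. We start with two lemmas. The first one extends \cite[Theorem 3.8]{Ceg23} and \cite[Lemma 3.1]{CRZ25}, with constants that we have not tried to optimize.

\begin{lemma}\label{lem:prod}
Assume that $K(X)\leq K<\infty$ and that $\lambda,\mu>0$ satisfy \eqref{eq:range}. There are $C,\nu>0$, depending only on $K,\lambda,\mu$, with the following property. If $T$ and $U$ are $\lambda$- and $\mu$-relaxed cutters with $F\neq\emptyset$, then for all $x\in X$,
\begin{equation}\label{eq:LB}
  \max\{\|Tx-x\|,\|UTx-Tx\|\}^{1+K}\leq C\,\|UTx-x\|\,d(x,F)^K.
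\end{equation}
Moreover, $\Fix UT=F$ and $UT$ is a $\nu$-relaxed cutter.
\end{lemma}

\begin{proof}
Put $a:=\lambda/2$, $b:=\mu/2$ and $s:=\max\{a^{1+K},a^{1+1/K}\}$. We claim that $bs<a$. If $a\geq1$, then \eqref{eq:range} forces $b<1$ and reads $ba^K<1$. If $a<1$, we need $ba^{1/K}<1$, which is clear for $b\leq1$ and is \eqref{eq:range} for $b>1$. We may therefore define
\[
  \gamma:=\min\{a-bs,b\}>0,\qquad S:=\max\{1,a,b\}^{1+K},\qquad M:=10K^2S^2/\gamma\geq1.
\]

Let $z\in F$ and $x\neq z$. After a translation and a dilation we may assume that $z=0$ and $\|x\|=1$. With $N_1,N_2$ from \eqref{int:TU}, put
\[
  w:=N_1x,\qquad y:=Tx=x+a(w-x),\qquad v:=N_2y,\qquad u:=Uy=y+b(v-y).
\]
Since $\|w\|\leq1$ and $\|v\|\leq\|y\|$, the numbers $\xi:=1-\langle Jx,w\rangle$ and $\zeta:=\|y\|-\langle Jx,v\rangle$ are nonnegative, and $D(w,x)\leq\xi$. By \eqref{eq:D} and Lemma \ref{lem:D}(ii),
\[
  \|y\|-\langle Jx,y\rangle\leq D(y,x)\leq s\xi\leq S\xi.
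\]
Consequently,
\[
  e:=\langle Jx,x-u\rangle=a\xi-b\big(\|y\|-\langle Jx,y\rangle\big)+b\zeta\geq\gamma(\xi+\zeta).
\]
Next, $D(v,x)\leq\frac12(\|y\|-1)^2+\zeta\leq D(y,x)+\zeta$. Hence Lemma \ref{lem:D}(i)--(iii) gives
\begin{align*}
  D(u,y)&\leq S\,D(v,y)\leq2KS\big(D(v,x)+D(y,x)\big)\leq4KS^2(\xi+\zeta),\\
  D(u,x)&\leq2K\big(D(u,y)+KD(y,x)\big)\leq10K^2S^2(\xi+\zeta).
\end{align*}
Altogether,
\begin{equation}\label{eq:three}
  \max\{D(y,x),D(u,y),D(u,x)\}\leq Me\leq M\|u-x\|.
\end{equation}

The vectors $x$, $y$, $y-x$ and $u-y$ have norm at most $\rho:=(1+\lambda)(1+\mu)$. By \eqref{eq:three} and Lemma \ref{lem:D}(iv),
\[
  \max\{\|y-x\|,\|u-y\|\}^{1+K}\leq C\|u-x\|,\qquad C:=(4\rho)^{1+K}M.
\]
Undoing the normalization multiplies the right-hand side by $\|x-z\|^K$. Taking the infimum over $z\in F$, we obtain \eqref{eq:LB} for $x\notin F$, while for $x\in F$ it is trivial. In particular, $\Fix UT=F$.

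Finally, let $t:=M^{-K}\leq1$. In the normalized setting, \eqref{eq:three} and Lemma \ref{lem:D}(ii) yield
\[
  \tfrac12\|x+t(u-x)\|^2-\tfrac12\|x\|^2=D(x+t(u-x),x)-te\leq(t^{1+1/K}M-t)e=0.
\]
Thus $I+t(UT-I)$ is quasi-nonexpansive, and we may take $\nu:=2M^K$.
\end{proof}

\begin{lemma}\label{lem:spurious}
Let $\lambda>2$, $\mu>0$ and $\tau:=\min\{1,\mu/\lambda\}$. Assume that
\begin{equation}\label{eq:K0}
  K(X)>K_0:=\frac1\tau+\frac{2}{(\lambda-2)\tau^2}.
\end{equation}
Then there are linear operators $N_1,N_2$ of rank and norm at most one such that, for $T$ and $U$ given by \eqref{int:TU}, each of $UT$ and $TU$ has a fixed point outside $F$.
\end{lemma}

\begin{proof}
Again put $a:=\lambda/2$ and $b:=\mu/2$. By \eqref{eq:K0}, there are unit vectors $x,w$ with norming functionals $x^*,w^*$ such that $\xi:=1-\langle x^*,w\rangle$ and $\zeta:=1-\langle w^*,x\rangle$ satisfy $\zeta>K_0\xi\geq0$. Put $\omega:=\xi/\tau$ and
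\[
  \ell(t):=w+t\big(w-(1+\omega)x\big),\qquad t\in\mathbb R.
\]
The map $\ell$ is injective, because $w=(1+\omega)x$ would imply $w=x$ and $\zeta=0$. Let $t_1:=(a-1)\tau$ and $t_2:=t_1-a\tau/b\in[-1,t_1]$, and put $p:=\ell(-\tau)$, $q:=\ell(t_1)$ and $v:=\ell(t_2)$. Then $p\neq q$ and
\begin{equation}\label{eq:cycle}
  q=p+a(w-p),\qquad p=q+b(v-q).
\end{equation}
The inequality $\zeta>K_0\xi$ means that $t_1(\zeta-\omega)>\omega$. Therefore
\begin{align*}
  \|p\|&\geq\langle x^*,p\rangle=1+\tau\xi\geq\|w\|,\\
  \|q\|&\geq\langle w^*,q\rangle\geq1+t_1(\zeta-\omega)>1+\omega=\|\ell(-1)\|.
\end{align*}
Since $v$ lies between $\ell(-1)$ and $q$, we also have $\|v\|\leq\|q\|$. Hence
\begin{equation}\label{eq:rankone}
  N_1:=\frac{\langle Jp,\cdot\rangle}{\|p\|^2}\,w\qquad\text{and}\qquad N_2:=\frac{\langle Jq,\cdot\rangle}{\|q\|^2}\,v
\end{equation}
have norm at most one, and $0\in F$. By \eqref{eq:cycle}, $Tp=q$ and $Uq=p$. Thus $p\in\Fix UT\setminus\Fix T$ and $q\in\Fix TU\setminus\Fix U$.
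\end{proof}

We can now answer question (Q1).

\begin{theorem}[Hyperbolicity]\label{thm:hyp}
The following conditions are equivalent:
\begin{enumerate}
\item[$\mathrm{(i)}$] some pair $(\lambda,\mu)$ with $\max\{\lambda,\mu\}>2$ is admissible in $X$;
\item[$\mathrm{(ii)}$] $K(X)<\infty$;
\item[$\mathrm{(iii)}$] the open unit ball of $X$ is Gromov hyperbolic in its Hilbert metric.
\end{enumerate}
If they hold, then every pair satisfying \eqref{eq:range} with $K=K(X)$ is admissible. If they fail, then for every pair with $\max\{\lambda,\mu\}>2$, equality \eqref{int:fix} fails for some linear $T$ and $U$.
\end{theorem}

\begin{proof}
The equivalence of (i) and (ii) and the last two assertions follow from Lemmas \ref{lem:prod} and \ref{lem:spurious}.

(ii)$\Rightarrow$(iii). Let $K:=K(X)$. For $x,y$ in the closed unit ball, put
\[
  P(x,y):=1-\langle Jy,x\rangle=D(x,y)+\tfrac12(1-\|x\|^2)+\tfrac12(1-\|y\|^2).
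\]
By Lemma \ref{lem:D}(i) and (iii),
\begin{equation}\label{eq:P}
  P(x,y)\leq KP(y,x),\qquad P(x,u)\leq2K^2\big(P(x,y)+P(y,u)\big).
\end{equation}
Let $x,y\in\Omega$. By \eqref{eq:Q}, $Q(x,y)=P(x,w)/P(y,w)$ for some unit vector $w$. Both $P(x,y)$ and $P(y,w)$ are at least $1-\|y\|$. This and \eqref{eq:P} give the upper bound in
\[
  \frac{P(x,y)}{2(1-\|y\|)}\leq Q(x,y)\leq\frac{4K^2P(x,y)}{1-\|y\|},
\]
and the lower bound follows by taking $\phi=Jy$ in \eqref{eq:Q}. Hence
\[
  d_H(x,y)=\log P(x,y)-\tfrac12\log(1-\|x\|)-\tfrac12\log(1-\|y\|)+O(1),
\]
where $O(1)$ is bounded in terms of $K$ only. Since $P(x,0)=1$, it follows that $(x|y)=-\frac12\log P(x,y)+O(1)$. The second inequality in \eqref{eq:P} now gives \eqref{eq:gromov}.

(iii)$\Rightarrow$(ii). Let $x,w$ be unit vectors with norming functionals $x^*,w^*$, and put $\xi:=1-\langle x^*,w\rangle$ and $\zeta:=1-\langle w^*,x\rangle\in[0,2]$. For $r\in(0,1)$, consider the straight triangle with vertices $0$, $rx$ and $rw$. There are $s,t\in[0,r]$ and $p\in[rx,rw]$ such that $sx$, $tw$ and $p$ have mutual distances at most $c'$. Since $Q\geq1$, we have $Q\leq L:=e^{2c'}$ on every ordered pair of these points. Using \eqref{eq:Q} first with $\phi=w^*$ and then with $\phi=x^*$, we obtain
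\begin{align*}
  \zeta/2\leq1-\langle w^*,sx\rangle&\leq L(1-t)\leq L\big(1-\langle x^*,tw\rangle\big)\\
  &\leq L^2\big(1-\langle x^*,p\rangle\big)\leq L^2(1-r+r\xi).
\end{align*}
Letting $r\to1$, we conclude that $K(X)\leq2L^2$.
\end{proof}

\begin{remark}\rm
\begin{enumerate}
\item[(a)] In finite dimensions, the equivalence of (ii) and (iii) is a variant of Benoist's theorem \cite{Ben03}. The proof above uses no compactness, and its constants do not depend on the dimension. The idea of deriving hyperbolicity from an approximate logarithmic formula for the distance is borrowed from Balogh and Bonk \cite{BB00}.
\item[(b)] In the plane of Example \ref{ex:flat}, every pair in $(0,2)^2$ is admissible, but no pair with $\max\{\lambda,\mu\}>2$ is. Regularity assumptions do not help: the operators in Lemma \ref{lem:spurious} are then $2\times2$ matrices, so they and the pair of their fixed point sets are linearly regular.
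\item[(c)] By Lemma \ref{lem:D}, condition (i) implies uniform convexity. Hence the answer to (Q2) is negative if $X$ is not superreflexive.
\end{enumerate}
\end{remark}

We turn to question (Q2). The new norm will be the square root of a function of two variables, restricted to $X\times\{0\}$. Let $\mathcal G$ be the group of all surjective linear isometries of $X$, acting on $X\times X$ by $g(x,y):=(gx,gy)$.

\begin{lemma}\label{lem:saddle}
Let $X$ be a UMD space with constant $\beta$, let $\eta\in(0,1]$ and put $\sigma:=\beta^{-1}\sqrt{\eta/8}$. There is a function $V\colon X\times X\to\mathbb R$ such that for all $z=(x,y)\in X\times X$, $h\in X$ and $\theta\in[-\sigma,\sigma]$:
\begin{enumerate}
\item[$\mathrm{(a)}$] $\|x\|^2-\|y\|^2\leq V(z)\leq(1+\eta)^2\|x\|^2+\|y\|^2$;
\item[$\mathrm{(b)}$] $V(z+d)+V(z-d)\geq2V(z)$ for $d=(h,\theta h)$;
\item[$\mathrm{(c)}$] $V(z+d)+V(z-d)\leq2V(z)$ for $d=(\theta h,h)$;
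\item[$\mathrm{(d)}$] $V(gz)=V(z)$ for $g\in\mathcal G$;
\item[$\mathrm{(e)}$] $V(tz)=t^2V(z)$ for $t\in\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the lower and upper bounds in (a) by $\underline V(z)$ and $\overline V(z)$. Since $\mathcal G$ is a group, we may replace (d) by the inequalities $V(gz)\geq V(z)$.

The functions satisfying (a) form a compact set in the topology of pointwise convergence. Those satisfying (a)--(d) form a closed convex subset $\mathcal V$, which is invariant under the commuting continuous linear maps $V\mapsto t^{-2}V(t\,\cdot)$, $t\neq0$. If $\mathcal V\neq\emptyset$, then the Markov--Kakutani theorem provides a common fixed point of these maps, which satisfies (e).

Suppose that $\mathcal V=\emptyset$. By compactness, some finite family of the inequalities (b)--(d), involving a finite set $S\subset X\times X$, has no solution $V\colon S\to\mathbb R$ satisfying (a). We derive a contradiction in four steps.

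\medskip
\emph{Step 1: a flow.} We build a directed graph on $S$, in which loops and parallel arcs are allowed. Each inequality of type (b) in the family contributes two twin \emph{splitting} arcs $z\to z\pm d$. Each inequality of type (c) contributes two twin \emph{merging} arcs $z\pm d\to z$. Each inequality of type (d) contributes one arc $z\to gz$ with label $g$. Splitting and merging arcs carry the label $I$. Every inequality in the family says that the sum of the increments of $V$ along its arcs is nonnegative.

By Farkas' lemma, some nonnegative combination of these inequalities and of the inequalities $V(z)-\underline V(z)\geq0$ and $\overline V(z)-V(z)\geq0$, $z\in S$, has a negative constant as its left-hand side. Let $\pi(e)\geq0$ be the multiplier belonging to the arc $e$, so that twins have equal weights. Let $p(z),q(z)\geq0$ be the multipliers of the lower and the upper bound, respectively. The coefficient of each $V(z)$ vanishes, that is,
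\begin{equation}\label{eq:balance}
  p(z)+\sum_{e\text{ enters }z}\pi(e)=q(z)+\sum_{e\text{ leaves }z}\pi(e)=:m(z),
\end{equation}
and the constant term is negative, that is,
\begin{equation}\label{eq:farkas}
  \sum_{z\in S}q(z)\overline V(z)<\sum_{z\in S}p(z)\underline V(z).
\end{equation}
By \eqref{eq:balance}, $p$ and $q$ have the same total mass, which is positive by \eqref{eq:farkas}. We normalize it to one. We also delete the arcs with $\pi(e)=0$ and the vertices with $m(z)=0$.

\medskip
\emph{Step 2: a random path and its reversal.} Consider a random walk which starts with distribution $p$. At a vertex $z$, it stops with probability $q(z)/m(z)$ and follows an outgoing arc $e$ with probability $\pi(e)/m(z)$.

Let $S'$ be the set of vertices from which no vertex with $q>0$ can be reached. Then $q=0$ on $S'$ and no arc leads out of $S'$. Summing \eqref{eq:balance} over $S'$, we see that $p=0$ on $S'$ and that no arc leads into $S'$. Thus the walk stays in a finite set from each point of which it can stop. Its number of steps $n$ is therefore almost surely finite and has an exponential tail.

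The probability that the walk traverses given arcs $e_1,\ldots,e_n$, with vertices $z_0,\ldots,z_n$, and then stops is
\[
  \frac{p(z_0)\,\pi(e_1)\cdots\pi(e_n)\,q(z_n)}{m(z_0)\cdots m(z_n)}.
\]
By \eqref{eq:balance}, we can also define a \emph{reversed walk}. It starts with distribution $q$, and at a vertex $z$ it stops with probability $p(z)/m(z)$ and moves backwards along an incoming arc $e$ with probability $\pi(e)/m(z)$. It gives the same probability as above to each finite path. Hence our random path, read from its end, is the reversed walk. In particular, $z_n$ has distribution $q$. Writing $z_k=(x_k,y_k)$, we can restate \eqref{eq:farkas} as
\begin{equation}\label{eq:contra}
  E^2:=(1+\eta)^2\|x_n\|_2^2+\|y_0\|_2^2+\|y_n\|_2^2<\|x_0\|_2^2,
\end{equation}
where $E\geq0$.

\medskip
\emph{Step 3: two martingales.} Let $g_k$ be the label of $e_k$, and put $G_0:=I$ and $G_k:=g_k\cdots g_1$. The difference $G_k^{-1}z_k-G_{k-1}^{-1}z_{k-1}$ vanishes if $e_k$ comes from (d), and equals $G_k^{-1}(z_k-z_{k-1})$ otherwise. Define
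\begin{align*}
  (Y,\widetilde Y)&:=\sum_{e_k\text{ splitting}}G_k^{-1}(z_k-z_{k-1}),\\
  (\widetilde Z,Z)&:=\sum_{e_k\text{ merging}}G_k^{-1}(z_k-z_{k-1}).
\end{align*}
Then
\begin{equation}\label{eq:decomp}
  G_n^{-1}x_n=x_0+Y+\widetilde Z,\qquad G_n^{-1}y_n=y_0+Z+\widetilde Y.
\end{equation}

We reveal each step of the forward walk in two stages. First we reveal the outcome of the step, without distinguishing between twin splitting arcs. Then, if a pair of such twins has been selected, we reveal which one is used. The second stage is a fair choice of sign. It adds $\pm(G_{k-1}^{-1}h,\theta G_{k-1}^{-1}h)$ to $(Y,\widetilde Y)$, where $G_{k-1}$, $h$ and $\theta$ are already known. Hence $Y$ is a sum of martingale differences, and $\widetilde Y$ is its transform by a predictable sequence bounded by $\sigma$. The differences are uniformly bounded and $n$ has an exponential tail, so both sums converge in the norm $\|\cdot\|_2$. With $c:=\sigma\beta$, inequality \eqref{eq:UMD} gives
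\begin{equation}\label{eq:forward}
  \|\widetilde Y\|_2\leq c\|Y\|_2,\qquad\text{and moreover}\qquad\mathbb E(Y\mid z_0)=0.
\end{equation}

We apply the same argument to the reversed walk, for which the choice between twin merging arcs is fair. We have
\[
  G_n(\widetilde Z,Z)=\sum_{e_k\text{ merging}}g_n\cdots g_{k+1}(z_k-z_{k-1}),
\]
where $z_k-z_{k-1}=\pm(\theta h,h)$, and the product $g_n\cdots g_{k+1}$ is known when the reversed walk arrives at $z_k$. Thus $G_nZ$ is a sum of martingale differences for the filtration of the reversed walk, and $G_n\widetilde Z$ is its transform by a predictable sequence bounded by $\sigma$. Since $G_n$ is an isometry on each path,
\begin{equation}\label{eq:backward}
  \|\widetilde Z\|_2\leq c\|Z\|_2.
\end{equation}

\medskip
\emph{Step 4: the contradiction.} Put $W:=\|x_0+Y\|_2$. By \eqref{eq:forward} and Jensen's inequality, $\|x_0\|_2\leq W$, and so $\|Y\|_2\leq2W$. From \eqref{eq:decomp}--\eqref{eq:backward} we get
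\[
  W\leq\|x_n\|_2+c\|Z\|_2,\qquad\|Z\|_2\leq\|y_0\|_2+\|y_n\|_2+2cW.
\]
Recall that $c^2=\eta/8\leq1/8$. Combining these estimates with the Cauchy--Schwarz inequality, we obtain
\[
  (1-2c^2)\|x_0\|_2\leq\|x_n\|_2+c\|y_0\|_2+c\|y_n\|_2\leq\big((1+\eta)^{-2}+2c^2\big)^{1/2}E.
\]
By convexity, $(1+\eta)^{-2}\leq1-\frac34\eta=1-6c^2$ for $\eta\in[0,1]$. Hence $(1+\eta)^{-2}+2c^2\leq(1-2c^2)^2$, and so $\|x_0\|_2\leq E$. This contradicts \eqref{eq:contra}.
\end{proof}

The following theorem is our main result.

\begin{theorem}[Renorming]\label{thm:renorm}
Let $X$ be a UMD space with constant $\beta$ and let $\eta\in(0,1]$. There is a norm $|\cdot|$ on $X$ with the following properties:
\begin{enumerate}
\item[$\mathrm{(i)}$] $\|x\|\leq|x|\leq(1+\eta)\|x\|$ for all $x\in X$;
\item[$\mathrm{(ii)}$] every surjective linear isometry of $(X,\|\cdot\|)$ is an isometry of $(X,|\cdot|)$;
\item[$\mathrm{(iii)}$] $K(X,|\cdot|)\leq48\beta^2/\eta$.
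\end{enumerate}
In particular, the open unit ball of $|\cdot|$ is Gromov hyperbolic, and every pair $(\lambda,\mu)$ satisfying \eqref{eq:range} with $K=48\beta^2/\eta$ is admissible in $(X,|\cdot|)$.
\end{theorem}

\begin{proof}
Let $V$ and $\sigma\in(0,1)$ be as in Lemma \ref{lem:saddle}, and put $|x|:=\sqrt{V(x,0)}$. The function $V(\cdot,0)$ is midpoint convex by (b) and bounded on bounded sets by (a), so it is convex. By (e), $|\cdot|$ is the gauge of the symmetric convex set $\{x\colon V(x,0)\leq1\}$. Together with (a) and (d), this shows that $|\cdot|$ is a norm satisfying (i) and (ii).

Put $f:=\frac12|\cdot|^2$ and $\Delta(m,h):=f(m+h)+f(m-h)-2f(m)$. We first show that
\begin{equation}\label{eq:doubling}
  \Delta\big(m,(1+\sigma^2)h\big)\leq4\Delta(m,h)\qquad\text{for all }m,h\in X.
\end{equation}
Fix $m,h$ and define a function on $\mathbb R^2$ by
\[
  \psi(s,t):=V(m+sh,th)+V(m-sh,-th)-2V(m,0).
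\]
By (b), $\psi(s,t)\geq0$ whenever $|t|\leq\sigma s$. By (c), $\psi$ is midpoint concave in the directions $(\sigma,1)$ and $(\sigma,-1)$. Therefore
\begin{align*}
  \psi\big(1+\tfrac{\sigma^2}{2},\tfrac\sigma2\big)+\psi\big(1-\tfrac{\sigma^2}{2},-\tfrac\sigma2\big)&\leq2\psi(1,0),\\
  \psi(1+\sigma^2,0)+\psi(1,\sigma)&\leq2\psi\big(1+\tfrac{\sigma^2}{2},\tfrac\sigma2\big).
\end{align*}
The second term on each left-hand side is nonnegative. Hence $\psi(1+\sigma^2,0)\leq4\psi(1,0)$, which is \eqref{eq:doubling}.

Now let $J$ be any selection of the duality mapping of the new norm, and let $D$ be the corresponding Bregman distance. Given $x,y\in X$, put $m:=(x+y)/2$ and $h:=(y-x)/2$. The subgradient inequalities for $f$ at $x$ and $y$ give
\begin{align*}
  \Delta\big(m,(1+\sigma^2)h\big)&\geq\Delta(m,h)+\sigma^2\langle Jy-Jx,h\rangle\\
  &=\Delta(m,h)+\tfrac{\sigma^2}{2}\big(D(x,y)+D(y,x)\big).
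\end{align*}
On the other hand, $\Delta(m,h)=D(y,x)-2D(m,x)\leq D(y,x)$ by \eqref{eq:jensen}. Thus \eqref{eq:doubling} yields
\[
  D(x,y)\leq\frac{6}{\sigma^2}D(y,x)=\frac{48\beta^2}{\eta}D(y,x).
\]
For unit vectors this is \eqref{eq:K}, which proves (iii). The last assertion follows from Theorem \ref{thm:hyp} and Lemma \ref{lem:prod}.
\end{proof}

\begin{remark}[Burkholder Functions]\rm
Functions with a lower bound as in (a) and a concavity property as in (c) originate in Burkholder's characterization of UMD spaces \cite{Bur81}; see also \cite[Section 4.5]{HNVW16}. They exist only in such spaces. Indeed, for dyadic martingale differences $d_k$, these two properties give
\[
  \sigma^2\Big\|\sum\pm d_k\Big\|_2^2-\Big\|\sum d_k\Big\|_2^2\leq\mathbb E\,V\Big(\sigma\sum\pm d_k,\sum d_k\Big)\leq V(0,0)=0.
\]
The new feature of Lemma \ref{lem:saddle} is that (b) and (c) hold simultaneously, and both are needed for \eqref{eq:doubling}. Step 3 of its proof is in the spirit of the forward--backward martingale decomposition of Lyons and Zheng \cite{LZ88}, which was used in Banach space geometry in \cite{NPSS06}.
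\end{remark}

\begin{remark}[Dependence on $\eta$]\rm
The order $1/\eta$ in (iii) cannot be improved. Let $X=\mathbb R^2$ with the maximum norm, let $|\cdot|$ be any norm satisfying (i), and put $\varphi(t):=\frac12|(1,t)|^2$. Then $\varphi=\frac12+O(\eta)$ on $[-1,1+2\eta]$, while $\varphi(1+2\eta)-\varphi(1)\geq\eta$. Hence the subgradients of $\varphi$ are $O(\eta)$ at $0$ and at least $\frac12$ at $1+2\eta$. For $x=(1,0)$ and $y=(1,1+2\eta)$, this gives $D(y,x)=O(\eta)$ and $D(x,y)\geq\frac12-O(\eta)$. By Lemma \ref{lem:D}(i), $K(X,|\cdot|)$ is at least of order $1/\eta$ as $\eta\to0$.
\end{remark}

With \eqref{eq:LB} at hand, the argument of \cite[Theorem 3.2]{CRZ25} applies to every space with a hyperbolic unit ball, and in particular to the norms of Theorem \ref{thm:renorm}.

\begin{corollary}[Regularity]\label{cor:reg}
Let $X$, $K$, $T$, $U$ and $C$ be as in Lemma \ref{lem:prod}. Let $z\in F$, $r>0$ and $R:=\max\{1,\lambda-1\}r$.
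\begin{enumerate}
\item[$\mathrm{(i)}$] If $T$ and $U$ are weakly regular over $B(z,r)$ and $B(z,R)$, respectively, then $UT$ is weakly regular over $B(z,r)$.
\item[$\mathrm{(ii)}$] If $T$ and $U$ are regular over these balls and $\{\Fix T,\Fix U\}$ is regular over $B(z,r)$, then $UT$ is regular over $B(z,r)$.
\item[$\mathrm{(iii)}$] If $T$ and $U$ are $\delta_1$- and $\delta_2$-linearly regular over these balls, where $\delta_1,\delta_2\in(0,1]$, and $\{\Fix T,\Fix U\}$ is $\kappa$-linearly regular over $B(z,r)$, then $UT$ is $\delta$-linearly regular over $B(z,r)$ with
\begin{equation}\label{eq:delta}
  \delta:=\frac1C\left(\frac{\min\{\delta_1,\delta_2\}}{2\kappa}\right)^{1+K}.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Let $x\in B(z,r)$ and put $m(x):=\max\{\|Tx-x\|,\|UTx-Tx\|\}$. We have $\|Tx-z\|\leq(|1-\frac\lambda2|+\frac\lambda2)r=R$ and
\begin{equation}\label{eq:dist}
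  d(x,\Fix U)\leq m(x)+d(Tx,\Fix U).
\end{equation}
If $x^k\in B(z,r)$ and $\|UTx^k-x^k\|\to0$, then $m(x^k)\to0$ by \eqref{eq:LB}.

(i) If in addition $x^k\rightharpoonup y$, then $Tx^k\rightharpoonup y$. The weak regularity of $T$ and $U$ gives $y\in F=\Fix UT$.

(ii) We have $d(x^k,\Fix T)\to0$ and $d(Tx^k,\Fix U)\to0$. By \eqref{eq:dist} and the regularity of the pair, $d(x^k,F)\to0$.

(iii) We have $d(x,\Fix T)\leq m(x)/\delta_1$ and, by \eqref{eq:dist}, $d(x,\Fix U)\leq2m(x)/\delta_2$. Hence $m(x)\geq\frac{\min\{\delta_1,\delta_2\}}{2\kappa}d(x,F)$, and it remains to insert this in \eqref{eq:LB}.
\end{proof}

\section{An Application}\label{sec:app}

We apply the above results to the method
\begin{equation}\label{eq:method}
  x^0\in X,\qquad x^{k+1}:=x^k+\frac{\alpha_k}{\nu}\big(UTx^k-x^k\big),\qquad k=0,1,2,\ldots,
\end{equation}
where $\alpha_k\in[\varepsilon,2-\varepsilon]$ and $\varepsilon>0$. Suppose that the unit ball is not hyperbolic and $\max\{\lambda,\mu\}>2$. Then, by Theorem \ref{thm:hyp}, the method can remain forever at a point outside $F$, whatever the step sizes. In the hyperbolic case we have the following counterpart of \cite[Theorem 4.1]{CRZ25}.

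\begin{theorem}[Convergence]\label{thm:conv}
Let $X$, $K$, $T$, $U$ and $\nu$ be as in Lemma \ref{lem:prod}, and let $\{x^k\}_{k=0}^\infty$ be given by \eqref{eq:method}. Then $\|UTx^k-x^k\|\to0$. Moreover, let $z\in F$ and $r:=\|x^0-z\|>0$.
\begin{enumerate}
\item[$\mathrm{(i)}$] Under the assumptions of Corollary \ref{cor:reg}$\mathrm{(i)}$, the sequence has weak cluster points, and all of them lie in $F$. If $X$ has Opial's property, then the sequence converges weakly.
\item[$\mathrm{(ii)}$] Under the assumptions of Corollary \ref{cor:reg}$\mathrm{(ii)}$, the sequence converges in norm to some $x^\infty\in F$.
\item[$\mathrm{(iii)}$] Under the assumptions of Corollary \ref{cor:reg}$\mathrm{(iii)}$, with $\delta$ given by \eqref{eq:delta},
\[
  \|x^{k+1}-x^\infty\|\leq\sqrt{1-2\varepsilon\Big(\frac{\varepsilon\delta}{8\nu}\Big)^{1+K}}\;\|x^k-x^\infty\|
\]
as long as $x^k\neq x^\infty$.
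\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:prod}, $N:=I+\frac2\nu(UT-I)$ is quasi-nonexpansive and $\Fix N=F$. We have $x^{k+1}=(1-t)x^k+tNx^k$ with $t=\alpha_k/2$. We may assume that no iterate lies in $F$, since otherwise the sequence is constant from that point on.

Let $w\in F$ and $\rho:=\|x^k-w\|$. By \eqref{eq:jensen} with $y=m=x^{k+1}-w$,
\[
  \rho^2-\|x^{k+1}-w\|^2\geq2(1-t)D(x^k-w,x^{k+1}-w)\geq0.
\]
Since $2(1-t)\geq\varepsilon$ and $2\rho\geq\|x^{k+1}-x^k\|\geq\frac\varepsilon\nu\|UTx^k-x^k\|$, Lemma \ref{lem:D}(iv) gives
\begin{equation}\label{eq:fejer}
  \|x^{k+1}-w\|^2\leq\rho^2-2\varepsilon\rho^2\left(\frac{\varepsilon\|UTx^k-x^k\|}{4\nu\rho}\right)^{1+K}.
\end{equation}
Thus $\|x^k-w\|$ is nonincreasing, and in particular $x^k\in B(z,r)$. As $\rho^{1-K}\geq\|x^0-w\|^{1-K}$, summing \eqref{eq:fejer} shows that $\|UTx^k-x^k\|\to0$. Monotonicity also gives
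\begin{equation}\label{eq:cauchy}
  \|x^l-x^k\|\leq2d(x^k,F)\qquad\text{for }l\geq k.
\end{equation}

(i) The space $X$ is uniformly convex, hence reflexive. So weak cluster points exist, and they lie in $F$ by Corollary \ref{cor:reg}(i). If $w\neq w'$ were two of them, Opial's property would give both $\lim_k\|x^k-w\|<\lim_k\|x^k-w'\|$ and the opposite inequality.

(ii) By Corollary \ref{cor:reg}(ii), $d(x^k,F)\to0$. By \eqref{eq:cauchy} the sequence converges, and its limit lies in the closed set $F$.

(iii) Part (ii) applies. By Corollary \ref{cor:reg}(iii) and \eqref{eq:cauchy}, $\|UTx^k-x^k\|\geq\frac\delta2\|x^k-x^\infty\|$. It remains to use \eqref{eq:fejer} with $w=x^\infty$.
\end{proof}

In general, changing the norm changes the class of cutters. Thanks to Theorem \ref{thm:renorm}(ii), we nevertheless obtain a result in the original norm, which need not even be strictly convex. It covers, for example, $T=I+\lambda(P_1-I)$ and $U=I+\mu(P_2-I)$, where $P_1,P_2$ are linear projections with $\|2P_i-I\|=1$.

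\begin{corollary}[Convergence for Isometries]
Let $X$ be a UMD space with constant $\beta$, and let $T,U$ be given by \eqref{int:TU}, where $N_1,N_2$ are surjective linear isometries. Assume that \eqref{eq:range} holds with $K=48\beta^2$, and let $\nu$ be the corresponding constant from Lemma \ref{lem:prod}. Then method \eqref{eq:method} converges in norm to a point of $F$ for every $x^0\in X$.
\end{corollary}

\begin{proof}
We pass to the norm of Theorem \ref{thm:renorm} with $\eta=1$, in which $N_1$ and $N_2$ are still isometries. By Lemma \ref{lem:prod}, the linear operator $N:=I+\frac2\nu(UT-I)$ has norm at most one, and $\Fix N=F$. Since $X$ is reflexive, the mean ergodic theorem gives $X=F\oplus\overline{(I-N)X}$.

Write $x^k=W_kx^0$. The linear operators $W_k$ have norm at most one, commute with $N$ and fix every point of $F$. By the first assertion of Theorem \ref{thm:conv}, $W_k(I-N)y=(I-N)W_ky\to0$ for every $y\in X$. Hence $W_k\to0$ pointwise on $\overline{(I-N)X}$, and $x^k$ converges to the component of $x^0$ in $F$.
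\end{proof}

\subsection{Numerical Example}

The parameters $3$ and $1$ are used in \cite{CRZ25} for an experiment in the Euclidean plane. We examine them in $X=\mathbb R^2$ with the norm $\|x\|=(x_1^4+x_2^4)^{1/4}$. For unit vectors $x,w$,
\[
  4\big(1-\langle Jx,w\rangle\big)=\sum_{i=1}^2(w_i-x_i)^2(w_i^2+2w_ix_i+3x_i^2).
\]
Since $4(s^2+2st+3t^2)-(t^2+2st+3s^2)=(s+3t)^2+2t^2\geq0$, we have $K(X)\leq4$. Thus Theorem \ref{thm:conv} applies to $\lambda=3$ and every $\mu\in(0,32/81)$.

The pair $(\lambda,\mu)=(3,1)$, however, is not admissible. The points
\[
  p=(60,600),\qquad w=(204,598),\qquad q=(276,597),\qquad v=(-156,603)
\]
satisfy \eqref{eq:cycle} with $a=\frac32$ and $b=\frac12$, and
\[
  \|p\|^4-\|w\|^4=447\,728,\qquad\|q\|^4-\|v\|^4=26\,412\,480.
\]
Hence the operators \eqref{eq:rankone} are strict contractions and $F=\{0\}$. Yet $UTp=p$, so method \eqref{eq:method} started at $p$ never moves, although $\lambda\mu<4$.

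\end{document}
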